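# Every pollution field is a limit of fields with vanishing loss: Collocation-based Robust Physics Informed Neural Networks for the Burgers-type model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sikora et al. show that a collocation-based residual loss is equivalent to the error for linear advection–diffusion. They then apply their method to a Burgers-type pollution model. We ask which concentration fields are compatible with a vanishing loss in the nonlinear case. For their discrete weak formulation, diffusion tensor and wind profile, the answer is *all of them*. Every space-time function in $L^p$, $1\le p<2$, is the strong limit of grid functions whose loss tends to zero. Thus the $\Gamma$-limit of the loss vanishes identically, although the diffusion is fixed and the scheme is consistent and conservative. The proof constructs periodic arrays of grid-scale dipoles that solve the steady scheme exactly. These arrays disappear in $L^p$ but carry a flux of order one. The restriction $p<2$ is sharp. The phenomenon is removed by a cell Péclet bound below 3, or by an energy-conserving convective term.

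## 1. Introduction

A simulation of air quality is of limited use unless its error can be estimated without knowing the true concentration. Sikora et al. [1] address this need for snowmobile exhaust trapped by a thermal inversion on Spitsbergen. Building on [2, 3], they train a Collocation-based Robust Variational Physics Informed Neural Network (CRVPINN) on a discrete dual norm of the residual. For the linear equation with constant advection, they show that this loss is *robust*: it bounds the error from above and below, uniformly in the grid. They then add the term $uu_x$, without extending the analysis.

We determine what a small loss says about the concentration once this term is present. In the limit of fine grids, it says nothing.

Recent results for other nonlinear problems are more favourable. Residual and error are equivalent near a stable solution branch [4], and residuals of monotone schemes control the error [5]. Esteve-Yagüe, Tsai and Osher [6] exhibit minimizing sequences with a wrong limit for an inviscid conservation law. There, however, the loss stays positive, and a fixed viscosity restores convergence. Langer [7] studies the non-uniqueness caused by the freedom of a network between collocation points. Our result concerns the grid values themselves.

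The closest earlier work is on spurious solutions of centered schemes for the Burgers equation. Fornberg [8] found nonlinear instabilities, and Kellogg, Shubin and Stephens [9] related uniqueness to the cell Reynolds number. Aref and Daripa [10] found unboundedly growing solutions on arbitrarily fine grids, which disappear for an energy-conserving scheme. Hairer and Voss [11] observed scheme-dependent limits under white-noise forcing. To our knowledge, it has not been shown before that approximate solutions of such a scheme can converge strongly to an *arbitrary prescribed function*.

The idea of cancelling a residual by the mean flux of a fine structure comes from convex integration [12]. The logarithmic density of point defects resembles the scaling of Cioranescu and Murat [13]. We also use the test-function method of [14] and a discrete form of the estimate for invariant measures in [15].

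Section 2 states the model and the results. Section 3 constructs the fields with vanishing loss, and Section 4 verifies sharpness. Section 5 concludes.

## 2. Neural networks for the nonlinear pollution model

### 2.1. Burgers-type model

On $\Omega=(0,1)^2$ and $I=(0,T)$, with zero initial and Dirichlet data, we consider

$$u_t+uu_x+v(y)u_y-K_xu_{xx}-K_yu_{yy}=S. \tag{1}$$

The wind $v$ is piecewise constant with finitely many jumps. The source $S$ is bounded and continuous almost everywhere. We assume

$$0<\kappa:=K_y/K_x\le 1/3 .$$

The inversion profile, the moving source and the coefficients $K_x=1$, $K_y=0.1$ of [1] satisfy these assumptions.

### 2.2. Collocation-based robust loss

Let $h=1/N$ and $h_t=T/N$. We identify functions on the grid $(ih,jh,kh_t)$, $0\le i,j,k\le N$, with their piecewise constant extensions. As in [1], $\tau^\pm$ are shifts, $\nabla^\pm$ are one-sided difference quotients, and $\nabla^c=\frac12(\nabla^++\nabla^-)$. A difference that would leave the grid is zero. The discrete space-time $L^2$ product is $(\cdot,\cdot)_h$.

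The test space $\mathbb V$ consists of the grid functions that vanish on $\partial\Omega$. Its norm is $\|\varphi\|_{\mathbb V}=\|\nabla\varphi\|_h$, where $\nabla=(\nabla_x^+,\nabla_y^+)$. Functions in the trial space $\mathbb U\subset\mathbb V$ also vanish at $t=0$. Taking the advection field $(u,v)$ in the discrete weak formulation of [1] gives

$$\mathrm{RES}(u)=\nabla_t^cu+u\nabla_x^cu+v\nabla_y^cu-K_x\nabla_x^-\nabla_x^+u-K_y\nabla_y^-\nabla_y^+u-S,$$

$$\mathcal L_N(u)=\|\mathrm{RES}(u)\|_{\mathbb V'}^2=\sup_{0\ne\varphi\in\mathbb V}\frac{(\mathrm{RES}(u),\varphi)_h^2}{\|\varphi\|_{\mathbb V}^2}.$$

This is the quadratic form of the inverse Gram matrix. The code of [1] replaces differences by automatic differentiation. We study the difference formulation, for which robustness is established there.

### 2.3. Fields with vanishing loss

**Theorem 1.** *Let $1\le p<2$ and $w\in L^p(\Omega\times I)$. There exist $u_N\in\mathbb U$ such that*

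$$\mathcal L_N(u_N)\to0,\qquad \|u_N-w\|_{L^p}\to0,\qquad h\max|u_N|\le 8K_x .$$

Applying the theorem to $w=0$ and $w=1$ excludes every grid-independent estimate
$$\|u-u_N^\star\|_{L^1}\le\Phi(\mathcal L_N(u)),\qquad \Phi(s)\to0\ \text{ as } s\to0,\quad \Phi(0)=0,$$
whatever the reference solutions $u_N^\star$ are. In particular, robustness in the energy norm fails.

The conclusion applies to networks, because a sufficiently wide tanh network interpolates any finite data [16, Theorem 5.1]. It also applies if the levels $k=0,N$ are not tested, or if time differences are added to the test norm, as in the seven-point Gram matrix of [1]. Both changes decrease the dual norm.

**Theorem 2.** *Let $u_N\in\mathbb U$ satisfy $\mathcal L_N(u_N)\to0$ and $u_N\to w$ in $L^1$.*

*(a) If $u_N\to w$ in $L^2$, then $w$ solves (1) in distributions away from the jumps of $v$.*

*(b) If $h\max|u_N|\le\lambda K_x$ with a fixed $\lambda<3$, then $w\in L^2(I;H_0^1(\Omega))$ is a weak solution of (1) with zero initial data.*

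*(c) The conclusion of (b) holds without an amplitude bound if the term $u\nabla_x^cu$ in the loss is replaced by the Zabusky–Kruskal term [17], $\frac13(\tau_x^-u+u+\tau_x^+u)\nabla_x^cu$.*

## 3. Error analysis of the nonlinear residual

Divide $u$ by $2K_x$, multiply time by $K_x$, and rename $v,S,T$. The loss changes by a constant factor, and the residual becomes

$$\mathrm{RES}(u)=\nabla_t^cu+Au+v\nabla_y^cu+\nabla_x^-q(u,u)-S, \tag{2}$$

where
$$A=-\nabla_x^-\nabla_x^+-\kappa\nabla_y^-\nabla_y^+,\qquad q(a,b)=\tfrac12(a\,\tau_x^+b+b\,\tau_x^+a).$$
The amplitude bound in Theorem 1 now reads $h\max|u|\le4$.

Unlike $u^2$, the flux $q(u,u)=u_iu_{i+1}$ can be negative. We begin with three lemmas about a lattice solution that exploits this fact.

Let $P=2m+1$, with $m$ large, and let $|\nu|P\le1/100$. On $(\mathbb Z/P\mathbb Z)^2$ consider

$$U_{i,j}(U_{i+1,j}-U_{i-1,j})-\delta_i^2U+YU=0. \tag{3}$$

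Here $\delta^2$ is a second difference, and $YU=-\kappa\delta_j^2U+\nu(U_{i,j+1}-U_{i,j-1})$. Distances and balls $B(\xi,s)$ use the maximum norm. The symbol $|\delta U|$ denotes the largest absolute value of the four first differences at a point. Constants in Lemmas 1–3 are independent of $m$ and $\nu$.

**Lemma 1 (dipole array).** *Equation (3) has a solution with $U_{1-i,j}=-U_{i,j}$ such that the values $V_{n,j}=U_{-n,j}$, $0\le n\le m$, $|j|\le m$, satisfy $V_{m,j}=0$ and*

$$1\le V_{0,0}\le3.8,\qquad 0\le V_{n,j}\le\min\Big\{0.995,\frac3{n+|j|}\Big\}\quad\text{for }(n,j)\ne(0,0). \tag{4}$$

*Proof.* The odd reflection preserves (3). Set $V_m=0$ and $V_{-1}=-V_0$, suppressing the index $j$. It suffices to solve

$$\mathcal N_n(V):=V_n(V_{n-1}-V_{n+1})+2V_n-V_{n-1}-V_{n+1}+YV_n=0,\qquad 0\le n<m.$$

At $n=0$ we have

$$\mathcal N_0(V)=2(V_0-V_1)+(1-V_0)(V_0+V_1)+YV_0. \tag{5}$$

Define a barrier, periodic in $j$, by

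$$b_l=\frac{1.35}{l+0.36},\qquad W_{n,j}=b_{n+j}+b_{n+P-j}\quad(0\le j\le P).$$

For large $m$ we have $3+2\kappa\le W_{0,0}\le3.8$, and the other values obey the upper bound in (4). We claim that $\mathcal N(W)\ge0$ except possibly at $(0,0)$.

Put $d_l=b_l-b_{l+1}$. For $l\ge1$,

$$b_lb_{l+1}=1.35\,d_l,\qquad d_{l-1}+d_l=(l+0.36)(d_{l-1}-d_l),\qquad d_{l-1}-d_l\le\frac{2d_l}{0.36}.$$

The first identity also holds for $l=0$. If $j\ne0$, a summand $b_l$ of $W$ contributes to $YW$ at least

$$-\kappa(d_{l-1}-d_l)-|\nu|(d_{l-1}+d_l)\ge-0.35(d_{l-1}-d_l).$$

If $j=0$, then $YW\ge0$, since convexity of $b_l$ makes $W_{n,0}$ the maximum of its column.

For $n\ge1$, the horizontal terms of each summand equal $0.35(d_{l-1}-d_l)$. The mixed quadratic terms are nonnegative, because both summands decrease in $n$. For $n=0$ and $j\ne0$, the middle term of (5) is nonnegative. Each summand contributes at least $2d_l-0.35(d_{l-1}-d_l)\ge0$ to the other two terms. This proves the claim.

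Consider the box given by $1\le V_{0,0}\le W_{0,0}$ and $0\le V_{n,j}\le W_{n,j}$ for the other unknowns. At a site other than $(0,0)$, the function $\mathcal N_{n,j}$ is nonincreasing in each neighbouring unknown, since $V_{n,j}\le1$ and $|\nu|<\kappa$. It is therefore nonpositive on the face $V_{n,j}=0$ and nonnegative on the face $V_{n,j}=W_{n,j}$.

On the face $V_{0,0}=1$, formula (5) gives $\mathcal N_{0,0}\ge0$. On the opposite face, $\mathcal N_{0,0}\le W_{0,0}(3+2\kappa-W_{0,0})\le0$. Each component thus has opposite signs on its pair of faces, and the Poincaré–Miranda theorem gives a zero. ∎

**Lemma 2 (mean value inequality).** *Let $1\le s\le P$ be an integer. If $|U|\le C/s$ on $B(\xi,s)$, then*

$$|U(\xi)|+s|\delta U(\xi)|\le C's^{-2}\sum_{B(\xi,s)}|U|.$$

*Proof.* Write $\Delta_\kappa=\delta_i^2+\kappa\delta_j^2$. Every lattice function $F$ satisfies, for $\ell\ge1$, the interior estimate

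$$|\delta F(\xi')|\le C\ell^{-3}\sum_{B(\xi',\ell)}|F|+C\ell\max_{B(\xi',\ell)}|\Delta_\kappa F|.$$

To obtain it, multiply $F$ by a cutoff at scale $\ell$ and represent the product by the lattice fundamental solution. Then sum by parts in the terms containing differences of the cutoff. The first and second differences of the fundamental solution are $O(r^{-1})$ and $O(r^{-2})$ at distance $r$ [18, Theorem 4.4.4].

By (3), $|\Delta_\kappa U|\le Cs^{-1}|\delta U|$ on $B(\xi,s)$. Put $d(\xi')=s-|\xi'-\xi|$ and $Q=\max_{B(\xi,s)}d^3|\delta U|$. Taking $\ell=\varepsilon d$ at a maximum point gives
$$Q\le C\varepsilon^{-3}\sum_{B(\xi,s)}|U|+C\varepsilon Q.$$
If $\varepsilon d<1$, this inequality is immediate. A small fixed $\varepsilon$ yields the gradient bound throughout $B(\xi,s/2)$. Comparing $U(\xi)$ with its average over that ball completes the proof. ∎

**Lemma 3 (decay and flux).** *Let $r=2+\operatorname{dist}(\xi,P\mathbb Z^2)$. Then*

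$$\sum_{\text{period}}U^2\le C,\qquad |U(\xi)|+r|\delta U(\xi)|\le\frac C{r\log r}.$$

*Moreover, $\sum_j(U_{i,j}U_{i+1,j}-U_{i+1,j}+U_{i,j})=-J$ for every $i$, where $J\asymp1/(m\log m)$.*

*Proof.* With $f_n=V_n-V_{n+1}-V_nV_{n+1}$, the equation is

$$f_n-f_{n-1}+YV_n=0. \tag{6}$$

Set $M_n=\sum_jV_{n,j}$. Summing (6) over $j$ shows that $J:=\sum_jf_n=M_{m-1}\ge0$ is independent of $n$. Together with the reflection, this gives the flux identity. Put $D=mJ$ and $a_n=M_n+nJ$. Then

$$a_0\ge1,\qquad a_m=D,\qquad a_n-a_{n+1}=\sum_jV_nV_{n+1}. \tag{7}$$

*Upper bounds.* Let $\mathcal E(s)=\sum_{\max(n,|j|)\ge s}V_{n,j}^2$. Fix a smooth even function $\eta$, nonincreasing on $[0,\infty)$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. For an integer $1\le s\le m/4$, define
$$\psi=1-\eta(n/s)\eta(j/s),\qquad H=(n+\tfrac12)\psi.$$
Test (6) with $H$. Since $f_{-1}=V_0^2-2V_0$, summation by parts gives

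$$(m+\tfrac12)J+\sum_{n,j}(H_{n+1}-H_n)V_nV_{n+1}=\tfrac12\sum_j\psi_0V_0^2+\sum_{n\ge1,\,j}V\delta_n^2H-\sum_{n,j}V\,Y^*H .$$

We have $H_{n+1}-H_n\ge\psi_n$. The equation at $n+1$ and (4) give $(2+2\kappa)V_{n+1}\ge0.005\,V_n$ for $n\le m-2$. Also $\sum_jV_{m-1}^2\le J$. The left side is therefore at least $c(D+\mathcal E(4s))$.

The first term on the right is $O(1/s)$ by (4). The functions $\delta_n^2H$ and $Y^*H$ are $O(1/s)$, and they vanish unless $2s\le\max(n,|j|)\le3s$. By the Cauchy–Schwarz inequality,

$$D+\mathcal E(4s)\le C/s+C\big(\mathcal E(s)-\mathcal E(4s)\big)^{1/2}.$$

Thus the numbers $y_l=D+\mathcal E(4^l)+4^{-l}$, defined for $4^l\le m$, satisfy $y_{l+1}^2\le C(y_l-y_{l+1})$. Since $y_0-y_1\le C$ by (4), we get $y_0\le C$, and then $1/y_{l+1}-1/y_l\ge c$. Using (7), we conclude that

$$M_n\le a_n\le D+\mathcal E(n)\le C/\log(2+n).$$

This bounds $\sum U^2$ and $J$. For large $r$, apply Lemma 2 with $s=\lfloor r/4\rfloor$. The sum over the ball is at most $C\sum_{n\le\min(2r,m)}M_n\le Cr/\log r$, which gives the pointwise estimate. For bounded $r$, the estimate follows from (4).

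*Lower bound.* By (7),

$$a_n-a_{n+1}\le a_{n+1}\max_jV_{n,j}. \tag{8}$$

With (4), this gives $a_n\le(1+C/(n+1))a_{n+1}$. Hence all $a_n$ are positive, and $a_{n'}\le Ca_n$ whenever $n'\ge n/2$.

Lemma 2 at $(-n,j)$, with $s=\lfloor n/2\rfloor$, now gives $V_{n,j}\le Ca_n/(n+1)$. For $n=0,1$ this follows directly from $V_{n,j}\le a_n$. Returning to (8), we obtain $1/a_{n+1}-1/a_n\le C/(n+1)$. Summation gives $1/D\le C\log m$. ∎

**Physical scale.** Fix $\beta>0$ and one value $v$ of the wind. Set

$$L=\log N,\quad m=\lfloor\beta N/\sqrt L\rfloor,\quad \nu=vh/2,\quad \rho=Ph,\quad G(ih,jh)=U_{i,j}/h.$$

The preceding lemmas apply for large $N$. The $\rho$-periodic function $G$ solves

$$AG+v\nabla_y^cG+\nabla_x^-q(G,G)=0. \tag{9}$$

Equivalently, $\operatorname{div}\mathbf F:=\nabla_x^-F_x+\nabla_y^-F_y=0$, where

$$F_x=q(G,G)-\nabla_x^+G,\qquad F_y=\tfrac v2(G+\tau_y^+G)-\kappa\nabla_y^+G.$$

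By oddness, $G$ and $F_y$ have mean zero on each row. On each column, $F_x$ has mean $-\sigma_N$, where

$$\sigma_N=\frac J{Ph^2},\qquad c\beta^{-2}\le\sigma_N\le C\beta^{-2}. \tag{10}$$

The constants in (10) are independent of $\beta$. Later constants may depend on it, so that $\rho^2\asymp1/L$.

Let $|\cdot|_p$ be the $L^p$ norm on a period cell with normalized measure. From now on, $r$ is $2h$ plus the distance to $\rho\mathbb Z^2$. Lemma 3 gives

$$|G|+r|\nabla G|\le\begin{cases}C/r&\text{everywhere},\\ C/(Lr)&\text{if }r\ge h^{3/4},\end{cases}\qquad |G|_2^2\le CL,\qquad |G|_p\le C_p\rho\quad(p<2). \tag{11}$$

Thus $G$ tends to zero in $L^p$, while its mean flux does not. Because $|G|_2$ is not small, its interaction with a background concentration must be corrected.

**Lemma 4 (corrector).** *There is a positive periodic function $\chi$ of mean one such that*

$$A\chi+v\nabla_y^c\chi+2\nabla_x^-q(G,\chi)=0. \tag{12}$$

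*It satisfies $|\chi|_p\le C_p$ for every $p<\infty$, $|\chi-1|_2\le C\rho^2$, and $|\chi-1|_4\to0$.*

*Proof.* In lattice units, the flux in (12) across an edge from $\xi$ to $\xi'$ is $\alpha\chi(\xi)-\alpha'\chi(\xi')$. On horizontal edges, $(\alpha,\alpha')=(1+U_{i+1,j},\,1-U_{i,j})$. On vertical edges, $(\alpha,\alpha')=(\kappa+\nu,\kappa-\nu)$. By (4), these coefficients have a uniform positive lower bound, except on the edge from $(0,0)$ to $(1,0)$. There both equal $1-V_{0,0}$.

Replace the two exceptional coefficients by 1. The resulting irreducible Markov chain has a unique stationary density $\chi>0$ of mean one. The chain is invariant under $i\mapsto1-i$, so $\chi_{0,0}=\chi_{1,0}$. The exceptional edge therefore carries no flux with either choice of coefficients, and (12) holds.

Test the stationary equation with $1/\chi$, and put $s=\log\chi(\xi')-\log\chi(\xi)$. Uniform convexity in $s$ gives

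$$0=\sum_{\text{edges}}\big[\alpha(e^{-s}-1)+\alpha'(e^s-1)\big]\ge\sum_{\text{edges}}\big[(\alpha'-\alpha)s+cs^2\big].$$

Hence $\sum s^2\le C\sum U^2+C\nu^2P^2\le C$.

The piecewise linear interpolant $f$ of $\log\chi$, rescaled to the unit torus, thus has bounded Dirichlet energy. Its mean $\bar f$ is nonpositive by Jensen's inequality, and its oscillation on each grid square is bounded. The Moser–Trudinger inequality
$$\int e^{p(f-\bar f)}\le C\exp\big(Cp^2\|\nabla f\|_{L^2}^2\big)$$
gives $|\chi|_p\le C_p$.

Finally, test (12) with $\phi=A^{-1}(\chi-1)$. The wind term vanishes, since $\nabla_y^c$ is skew and commutes with $A$. The Hölder and Sobolev inequalities give

$$|\chi-1|_2^2\le2|G|_{3/2}|\chi|_{12}|\nabla_x^+\phi|_4\le C\rho\cdot\rho\,|\chi-1|_2 .$$

The $L^4$ statement follows by interpolation. ∎

We switch the array on and off using the periodic semigroup $E_t=e^{-tA}$, which is a contraction in every $L^p$. The usual lattice heat kernel bounds give, for $1\le p\le p'\le\infty$ and $F$ of mean zero,

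$$|E_tF|_{p'}+\sqrt t\,|\nabla E_tF|_{p'}\le C(\rho^2/t)^{1/p-1/p'}e^{-ct/\rho^2}|F|_p. \tag{13}$$

For $t\le\rho^2$, the mean need not vanish.

**Lemma 5 (switching on).** *Let $t_k=kh_t$. Then $|E_{t_k}G|_2\le C$ for $k\ge1$, and*

$$h_t\sum_{k\ge1}\Big(|E_{t_k}G|_\infty^2+|q(G,E_{t_k}G)|_2^2+\rho^{-2}|E_{t_k}G|_2^2+L|E_{t_k}(\chi-1)|_\infty^2\Big)\to0. \tag{14}$$

*For $F=G$ or $F=\chi-1$, put $F^k=F-E_{t_k}F$ if $k\ge1$, and $F^k=0$ if $k\le0$. There are periodic fields $\mathbf e^k$ such that*

$$(\nabla_t^c+A)F^k=1_{k\ge1}AF+\operatorname{div}\mathbf e^k,\qquad h_t\sum_k|\mathbf e^k|_2^2\to0. \tag{15}$$

*Proof.* For $h^{5/4}\le t\le\rho^2$, split $G=G'+G''$ with $G'=\eta(r/\sqrt t)G$. By (11),

$$|G'|_1\le\frac{C\sqrt t}{L\rho^2},\qquad |G''|_\infty\le\frac C{L\sqrt t},\qquad |\nabla G''|_2\le\frac C{L\rho\sqrt t}.$$

Estimate (13) then yields

$$|E_tG|_\infty+\sqrt t\,|\nabla E_tG|_\infty\le\frac C{L\sqrt t},\qquad t|\nabla E_tG|_2^2\le\frac CL. \tag{16}$$

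The function $E_tG$ is odd about $x=h/2$. Using (13) again for $t>\rho^2$, we obtain, for all $t\ge h_t$,

$$|E_tG|\le\frac C{L\sqrt t}\min\{1,r/\sqrt t\}\,e^{-ct/\rho^2}.$$

Next, split $G$ at $r=h^{3/4}$. The outer part has $|\cdot|_2\le C$. For $t\ge h_t$, the inner part has $|\cdot|_2\le Ch^{1/4}/\rho$ after either applying $E_t$ or multiplying by $r/\sqrt t$. Therefore
$$|E_tG|_2+\big|G\min\{1,r/\sqrt t\}\big|_2\le C.$$

The first two terms of (14) consequently sum to at most $CL^{-2}\sum_kk^{-1}e^{-ct_k/\rho^2}\le C/L$. By (13) with $(p,p')=(3/2,2)$, the third sums to at most $C|G|_{3/2}^2$. With $(p,p')=(4,\infty)$, the fourth sums to at most $CL\rho^2|\chi-1|_4^2$. All three bounds tend to zero.

For (15), expand $F$ in eigenfunctions of $A$, with eigenvalues $\lambda>0$ and coefficients $F_\lambda$. Put $\mu=\lambda h_t$. The error in (15) has multiplier $(1-e^{-\mu})/(2h_t)$ at $k=0$, and $e^{-k\mu}(\sinh\mu-\mu)/h_t$ at $k\ge1$. Define $\mathbf e^k$ by applying $-(\nabla_x^+,\kappa\nabla_y^+)A^{-1}$ to this error. Summing the geometric series gives

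$$h_t\sum_k|\mathbf e^k|_2^2\le C\sum_\lambda\min\{\mu,\mu^{-1}\}|F_\lambda|^2\le\frac C{h_t}\int_0^{h_t}t|\nabla E_tF|_2^2\,dt.$$

The integrand is at most $C|F|_2^2$, which settles the case $F=\chi-1$. For $F=G$, use this bound on $t<h^{5/4}$ and (16) on the remaining interval. The result is $O(Lh^{1/4}+1/L)$. ∎

**Lemma 6 (flux in one box).** *Let $B=\omega\times[t',t'']\subset\Omega\times I$ be a closed box with sides parallel to the axes. Suppose that $v$ is constant and $w$ is smooth in a neighbourhood $\mathcal O$ of $B$. There are grid functions $z_N$, supported in $\mathcal O$, with $z_N\to0$ in $L^p$ for $p<2$, $\limsup h\max|z_N|\le3.8$, and*

$$\big\|\mathrm{RES}(w+z_N)-\mathrm{RES}(w)+\sigma_N\nabla_x^-1_B\big\|_{\mathbb V'}\to0 .$$

*Proof.* Round $t',t''$ to time levels, and let $\theta=1_{(t',t'']}$. Choose a fixed Lipschitz cutoff $\vartheta(t)$ that equals 1 until slightly after $t''$ and vanishes shortly afterwards. Define

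$$\widetilde G=\vartheta\,\big(1_{t>t''}E_{t-t''}G-1_{t>t'}E_{t-t'}G\big),$$

and define $\widetilde\chi$ by the same formula with $\chi-1$ in place of $G$. Set

$$g=\theta G+\widetilde G,\qquad \gamma=\theta(\chi-1)+\widetilde\chi,\qquad Z=g+w\gamma .$$

We write $o_p$ for a function dominated pointwise by a spatially periodic function $e$ with $h_t\sum_k|e^k|_p^2\to0$. Expressions inside $O(\cdot)$ may be evaluated at neighbouring grid points. By (11), Lemma 4 and Lemma 5, we have $|\gamma|_4\to0$ uniformly in time, $q(G,\chi)=o_{4/3}$, and $\widetilde G=o_\infty$. Furthermore,

$$\widetilde G/\rho,\quad \gamma/\rho,\quad \widetilde G^2,\quad \gamma^2,\quad q(G,\widetilde G),\quad q(G,\widetilde\chi)\quad\text{are }o_2. \tag{17}$$

*Step 1: the residual before the spatial cutoff.* Near $B$, write $X\equiv X'$ if $X-X'=\operatorname{div}(o_2)+o_{4/3}$. Multiplication by a smooth function preserves this relation. Let $\mathcal D=\nabla_t^c+A+v\nabla_y^c$. Equations (9), (12), (15) and the discrete product rule give

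$$\mathcal Dg\equiv-\theta\nabla_x^-q(G,G),\qquad \mathcal D(w\gamma)\equiv w\mathcal D\gamma\equiv-2\theta\nabla_x^-\big(w\,q(G,\chi)\big).$$

For the nonlinear term, put $\widehat w=w(1+\gamma)$, so that $w+Z=g+\widehat w$. Then

$$\begin{aligned}
q(g,g)&=\theta q(G,G)+2\theta q(G,\widetilde G)+q(\widetilde G,\widetilde G),\\
q(g,\widehat w)&=w\big[\theta q(G,\chi)+\theta q(G,\widetilde\chi)+q(\widetilde G,1+\gamma)\big]+O\big(h|g|\,|1+\gamma|\big),\\
q(\widehat w,\widehat w)&=q(w,w)+O(|\gamma|+\gamma^2).
\end{aligned}$$

We have $|hg|_4^4\le Ch^2L$. Together with (17), this gives
$$q(w+Z,w+Z)-q(w,w)=\theta q(G,G)+2\theta w\,q(G,\chi)+o_2.$$
The linear and nonlinear contributions cancel, so

$$\mathrm{RES}(w+Z)-\mathrm{RES}(w)\equiv0. \tag{18}$$

*Step 2: cutting between the dipoles.* Choose a cutoff $\zeta=\zeta_1(x)\zeta_2(y)$ approximating $1_\omega$. Each factor passes between 0 and 1 on two intervals of the form $[(l+\frac13)\rho,(l+\frac23)\rho]$, with $l\in\mathbb Z$, within $O(\rho)$ of the ends of the corresponding side. Its first and second derivatives are $O(\rho^{-1})$ and $O(\rho^{-2})$. Set $z_N=\zeta Z$.

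Let $\Lambda$ be the transition layer of $\zeta$, enlarged by two grid steps. It is covered by $O(1/\rho)$ period cells, and $r\ge c\rho$ on it. By (11), $|G|\le C\rho$ and $|\mathbf F|\le C$ there. For periodic $e$, and for $\varphi$ vanishing on $\partial\Omega$, we have the spatial estimates

$$\|e\|_{L^2(\Lambda)}\le C\sqrt\rho\,|e|_2,\qquad \rho^{-1/2}\|\varphi\|_{L^2(\Lambda)}+\|\varphi\|_{L^4}\le C\|\nabla\varphi\|_{L^2}. \tag{19}$$

The second combines the trace and Sobolev inequalities. Thus terms of the form $\rho^{-1}1_\Lambda o_2$ tend to zero in $\mathbb V'$. So does $\zeta X$ whenever $X\equiv0$. By (18), it remains to evaluate

$$\mathcal C=\mathrm{RES}(w+\zeta Z)-\mathrm{RES}(w)-\zeta\big[\mathrm{RES}(w+Z)-\mathrm{RES}(w)\big].$$

The time difference commutes with $\zeta$. The wind and convective terms contribute $\operatorname{div}(o_2)+\rho^{-1}1_\Lambda o_2$, because $1_\Lambda(|Z|+Z^2)=o_2$. Only the commutator $[A,\zeta]Z$ remains.

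Put $Z'=Z-\theta G$, so that $Z'/\rho=o_2$. The commutator is skew, and
$$|[A,\zeta]\varphi|\le C1_\Lambda\big(\rho^{-1}|\nabla\varphi|+\rho^{-2}|\varphi|\big).$$
Hence $[A,\zeta]Z'\to0$ in $\mathbb V'$ by (19). For $G$, the product rule gives

$$[A,\zeta]G=(\nabla_x^-\zeta)\,\tau_x^-F_x+(\nabla_y^-\zeta)\,\tau_y^-F_y+\operatorname{div}O(1_\Lambda)+O(1_\Lambda).$$

The last two terms tend to zero in $\mathbb V'$, since $\Lambda$ has area $O(\rho)$.

On columns where $\nabla_x^-\zeta_1\ne0$, the bounded periodic function $\tau_x^-F_x+\sigma_N$ has mean zero. It therefore equals $\nabla_y^-\Psi$ with $|\Psi|\le C\rho$. After summation by parts, its contribution against $\varphi$ at one time level is at most

$$C\int_\Lambda|\nabla\varphi|+\frac C\rho\int_{\text{corners of }\Lambda}|\varphi|\le C\sqrt\rho\,\|\nabla\varphi\|_{L^2}.$$

Here we used that the corners have area $O(\rho^2)$. The same argument applies to $F_y$, whose row means vanish. Therefore $\mathcal C=-\sigma_N\nabla_x^-(\theta\zeta)+o(1)$ in $\mathbb V'$. Since $\|\theta\zeta-1_B\|_h\to0$, the residual estimate follows.

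Finally, $|g|_p+|\gamma|_p\to0$ uniformly in time for $p<2$. The amplitude bound follows from $h|G|\le3.8$, $h|\widetilde G|\le C\sqrt h$, and $h|\gamma|_\infty\le hP^{1/2}|\gamma|_4\to0$. ∎

**Cancellation of an arbitrary residual: proof of Theorem 1.** Define

$$d_N(w)=\inf\big\{\|\mathrm{RES}(u)\|_{\mathbb V'}+\|u-w\|_{L^p}:\ u\in\mathbb U,\ h\max|u|\le4\big\}.$$

We must show that $d_N(w)\to0$. Since $d_N$ is 1-Lipschitz on $L^p$, we may assume $w\in C_c^\infty(\Omega\times I)$.

Let $\mathcal R(w)$ be the continuous residual corresponding to (2), and put

$$\Sigma(w)=c_0+\int_0^x\mathcal R(w)\,dx'.$$

This function is bounded. Choose the constant $c_0$ so that $\Sigma(w)\ge0$. By (10), we can fix $\beta$ so small that $\sigma_N\ge1+\sup\Sigma(w)$ for all wind values and all large $N$. It suffices to prove $d_N(w)\to0$ along any subsequence on which these finitely many bounded sequences $\sigma_N$ converge.

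Fix $\varepsilon>0$. Choose finitely many disjoint closed boxes $B_n\subset\Omega\times I$ that avoid the jumps of $v$, numbers $0\le s_n\le\sup\Sigma(w)$, and functions $\phi_n\in C_c^\infty(\operatorname{int}B_n)$, such that

$$\Big\|\Sigma(w)-\sum_ns_n1_{B_n}\Big\|_{L^2}+\sum_n\sigma^{(n)}\|1_{B_n}-\phi_n\|_{L^2}<\varepsilon .$$

Here $\sigma^{(n)}$ is the limit of $\sigma_N$ for the wind in $B_n$.

The array supplies a flux of size $\sigma^{(n)}$, whereas we need $s_n$. We therefore use it for only a fraction of the time. Let $\iota_n$ be the 1-periodic extension of the indicator of $[0,s_n/\sigma^{(n)})$. Let $\Psi_n$ be a periodic primitive of $\sigma^{(n)}\iota_n-s_n$. For small $\ell>0$, set

$$w_\ell=w+\ell\sum_n\Psi_n(t/\ell)\,\partial_x\phi_n .$$

Keeping the same $c_0$, we have, uniformly almost everywhere,

$$w_\ell=w+O(\ell),\qquad \Sigma(w_\ell)=\Sigma(w)+\sum_n\Psi_n'(t/\ell)\phi_n+O(\ell).$$

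Fix $\ell$ so small that $\|w_\ell-w\|_{L^p}<\varepsilon$ and $\Sigma(w_\ell)$ is within $2\varepsilon$ of $\sum_n\sigma^{(n)}\iota_n(t/\ell)1_{B_n}$ in $L^2$. This last function is a finite sum over boxes. Shrinking them slightly gives disjoint closed boxes $B$, near which $w_\ell$ is smooth, such that

$$\Big\|\Sigma(w_\ell)-\sum_B\sigma^B1_B\Big\|_{L^2}<3\varepsilon,$$

where $\sigma^B$ is the limiting value of $\sigma_N$ in $B$.

The discrete residual of $w_\ell$ is uniformly bounded and converges almost everywhere to $\mathcal R(w_\ell)$. Summing it along rows, starting from $c_0$, gives $\mathrm{RES}(w_\ell)=\nabla_x^-\Sigma_N$ with $\Sigma_N\to\Sigma(w_\ell)$ in $L^2$.

Apply Lemma 6 in separated neighbourhoods of the boxes, and put $u_N=w_\ell+\sum_Bz_N^B$. For large $N$, we have $u_N\in\mathbb U$ and $h\max|u_N|\le4$. The supports are separated, so the changes of the residual add:

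$$\mathrm{RES}(u_N)=\nabla_x^-\Big(\Sigma_N-\sum_B\sigma^B1_B\Big)+o(1)\quad\text{in }\mathbb V'.$$

Since $\|\nabla_x^-F\|_{\mathbb V'}\le\|F\|_h$, we obtain $\limsup d_N(w)\le4\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

## 4. Verification of sharpness

We prove Theorem 2 in the normalization (2).

**Convergence in $L^2$.** If $u_N\to w$ in $L^2$, then $q(u_N,u_N)\to w^2$ in $L^1$. Test the residual with a smooth compactly supported function that vanishes near the jumps of $v$. Summing by parts and passing to the limit proves (a).

**Energy bound.** Write $u=u_N$. In case (b), we have $h\max|u|\le\lambda/2$. On each row,

$$\sum_iu\,\nabla_x^-q(u,u)=\frac{h^2}3\sum_i(\nabla_x^+u)^3\ge-\frac\lambda3\sum_i(\nabla_x^+u)^2 .$$

In case (c), the flux is $\frac13(u_i^2+u_iu_{i+1}+u_{i+1}^2)$, and the corresponding sum telescopes to zero.

Put $\nu_j=hv(jh)/2$. Define weights by $\pi_0=1$ and $\pi_j(\kappa-\nu_j)=\pi_{j+1}(\kappa+\nu_{j+1})$. For large $N$, they are bounded above and below uniformly. Test the residual with $\pi u$. On each column, the vertical terms give $\sum_j\pi_j(\kappa-\nu_j)(\nabla_y^+u)^2$. As in [1], the time term is nonnegative, because $h_t\sum_ku^k\nabla_t^cu^k=\frac12(u^N)^2$. Hence $\|u\|_{\mathbb V}\le C$ in both cases.

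**Passage to the limit.** Let $\|\cdot\|_{-1}$ be the spatial dual norm at one time level. The equation and the bound $\|u^k\|_{L^4}\le C\|\nabla u^k\|_{L^2}$ give
$$\sum_{0<k<N}\|u^{k+1}-u^{k-1}\|_{-1}\le C.$$
By the energy bound, at least one even level and one odd level have bounded norm. Thus $\max_k\|u^k\|_{-1}\le C$, and consequently $\|u^k\|_{L^2}^2\le C\|\nabla u^k\|_{L^2}$. It follows that

$$\|u^k\|_{L^{8/3}}^{8/3}\le\|u^k\|_{L^2}^{4/3}\|u^k\|_{L^4}^{4/3}\le C\|\nabla u^k\|_{L^2}^2 .$$

The sequence is therefore bounded in $L^{8/3}(\Omega\times I)$, and its $L^1$ convergence improves to $L^2$ convergence. Both numerical fluxes converge to $w^2$ in $L^1$. The energy bound gives $w\in L^2(I;H^1_0)$ and weak convergence of the discrete gradients. Testing with $\varphi\in C_c^\infty(\Omega\times[0,T))$ and summing by parts, with $u^0=0$, proves (b) and (c). ∎

## 5. Conclusions

For the Burgers-type model, a vanishing CRVPINN loss places no restriction on the limiting concentration in $L^p$, $p<2$. In particular, it is compatible with a limit of perfectly clean air under any admissible emission source. The result fails at $p=2$. The threshold for the cell Péclet number $h\max|u|/K_x$, above which arbitrary limits become possible, lies between 3 and 8. Replacing the advecting velocity by its three-point average forces every strong limit to solve the equation, with no change to the Gram matrix.

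The constructed fields change sign, and the networks that interpolate them grow with the grid. Their loss tends to zero but is not shown to vanish exactly. We make no claim that a particular training algorithm finds them.

Questions that remain open are the exact Péclet threshold, diffusion ratios $K_y/K_x>1/3$, Neumann boundary conditions, and the discretization $\nabla_x^c(u^2/2)$.
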